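\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ER}{\operatorname{ER}}
\newcommand{\HA}{\operatorname{HA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rgc}{\textsc{rgca}}

\title{A Short Proof of the Misclassification Bound\\ for Robust Greedy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted pairwise similarities are seldom transitive, so they have to be
rounded to a clustering. Pasteris, Vitale, Gentile and Herbster introduced the
algorithm \rgc\ for this purpose. Their main theorem bounds the number of items
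it misclassifies in terms of the number of wrong pairs in its input. We prove
this theorem, with its stated constants, by a half-page counting argument that
invokes no other result. The original analysis has twelve lemmas, and as written
it loses a factor of two on one term of the bound. In a separate argument we
show that the leading constant can be lowered from $12$ to $5$, and no further.
\end{abstract}

\section{Introduction}\label{s:intro}

A clustering of $n$ items can be judged by the pairs it gets wrong or by the
items it misplaces. Similarity learners come with guarantees of the first kind,
and their output is a graph which need not be a union of cliques. Pasteris,
Vitale, Gentile and Herbster~\cite{pvgh17} turn these into guarantees of the
second kind by means of their Robust Greedy Clustering Algorithm (\rgc). Their
Theorem~1 says that, on a graph with $h$ wrong pairs, \rgc\ misclassifies at
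most $12h/d_j+d_1+\dots+d_{j-1}$ items. Here $d_1\le\dots\le d_k$ are the true
cluster sizes and $j$ is arbitrary. Their bound for clustering with side
information is derived from this theorem.

We give a short proof of the theorem. The main change is to fix $j$ first, and
then to call an item bad when it takes part in at least $d_j/6$ wrong pairs,
\emph{whatever the size of its own cluster}. Markov's inequality counts the bad
items. The neighbourhood of a good item from a small cluster may look nothing
like that cluster. This does no harm, because \rgc\ compares two good items
correctly as soon as \emph{one} of them lies in a large cluster. A comparison of
total sizes then finishes the proof.

Section~\ref{s:prel} fixes notation. Section~\ref{s:algs} recalls the algorithm,
states the theorem, compares the two proofs, and gives the optimal constant.
Section~\ref{s:conc} concludes. The whole proof of the theorem is in
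Appendix~\ref{a:main}.

\subsection*{Related work}

The algorithm and Theorem~\ref{t:main} are due to~\cite{pvgh17}. From their
proof we keep the plan of setting exceptional items aside, and of matching each
true cluster to the first output cluster that contains one of its other items.
The same authors return to the problem in~\cite{pvgh18}. Our comparisons and
lemma numbers concern~\cite{pvgh17} only. We are not aware of an earlier
simplification of their analysis.

The greedy step is older. Balcan, Blum and Gupta~\cite{bbg09} repeatedly remove
a largest neighbourhood from a graph whose good points form separated cliques,
and charge the good points so missed to bad ones. The last step of our proof is
an aggregated form of that charging argument. Gao, Ma, Zhang and
Zhou~\cite[Algorithm~2]{gmzz15} use the same greedy rule in community detection.

In min--max correlation clustering, the errors at two vertices are used to bound
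the intersection or the symmetric difference of their neighbourhoods. See
Heidrich, Irmai and Andres~\cite[Lemma~1]{hia23}, who trace the second bound to
Davies, Moseley and Newman. We use the same observation. We also use one case of
the triangle inequality for the Jaccard distance~\cite{lw71,g72}. Both facts are
proved where they are needed.

\section{Preliminaries and Notation}\label{s:prel}

Let $V$ be a set of $n$ items. A \emph{similarity graph} is an undirected graph
$(V,\PP)$, and a \emph{clustering} is a partition $\DD=\{D_1,\dots,D_k\}$ of $V$
into nonempty sets. We write $D(v)$ for the cluster containing $v$, and
$\Gamma(v)=\{v\}\cup\{w:(v,w)\in\PP\}$. The \emph{Jaccard distance} of nonempty
sets is $\dist(X,Y)=|X\sd Y|/|X\cup Y|$, where $\sd$ is the symmetric
difference.

The \emph{Hamming error} $\HA(\PP,\DD)$ counts the ordered pairs $(v,w)\in V^2$
for which exactly one of $(v,w)\in\PP$ and $D(v)=D(w)$ holds. Put
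$e(v)=|\Gamma(v)\sd D(v)|$. Every $w\in\Gamma(v)\sd D(v)$ gives such a pair
$(v,w)$, so
\begin{equation}\label{e:ha}
\sum_{v\in V}e(v)\le\HA(\PP,\DD).
\end{equation}

The \emph{misclassification error} of a clustering $\CC$ is
$\ER(\CC,\DD)=\min_f\sum_{D\in\DD}|D\setminus f(D)|$. Here the clustering with
fewer parts is padded with empty sets, and $f$ ranges over the bijections from
$\DD$ to $\CC$. Every partial matching extends to a bijection. Hence, if some of
the $D_i$ are assigned distinct clusters $F_i\in\CC$, then
\begin{equation}\label{e:er}
\ER(\CC,\DD)\le n-\sum_i|D_i\cap F_i|.
\end{equation}

\section{Algorithm and Analysis}\label{s:algs}

Algorithm~\ref{alg} is \rgc\ with distance parameter $a=2/3$, the value
prescribed in~\cite[Theorem~1]{pvgh17}. Ties may be broken arbitrarily.

\begin{algorithm}[h]
\caption{The algorithm \rgc\ of~\cite{pvgh17}, with $a=2/3$\label{alg}}
\textbf{Input:} A similarity graph $(V,\PP)$.
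\begin{enumerate}
\item \emph{First stage.} Build the graph $(V,\QQ)$ in which distinct $v,w$ are
adjacent if and only if $\dist(\Gamma(v),\Gamma(w))\le1/3$.
\item \emph{Second stage.} Start with $A=V$. Until $A$ is empty:
\begin{itemize}
\item choose a \emph{pivot} $\alpha\in A$ for which
$N(\alpha)=\{\alpha\}\cup\{w\in A:(\alpha,w)\in\QQ\}$ is largest;
\item make $N(\alpha)$ the next cluster, and delete it from $A$.
\end{itemize}
\end{enumerate}
\textbf{Output:} The resulting clustering $\CC$.
\end{algorithm}

The main theorem of~\cite{pvgh17} reads as follows.\footnote{Proofs are given in
Appendix~\ref{a:proofs}. We do not assume that $\CC$ and $\DD$ have equally many
clusters.}

\begin{theorem}[Pasteris, Vitale, Gentile and Herbster]\label{t:main}
Let $\CC$ be the output of Algorithm~\ref{alg} on $(V,\PP)$. Every clustering
$\DD=\{D_1,\dots,D_k\}$ of $V$, with sizes $d_i=|D_i|$ ordered as
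$d_1\le\dots\le d_k$, satisfies
\[
\ER(\CC,\DD)\le\min_{j=1,\dots,k}
\left(\frac{12}{d_j}\HA(\PP,\DD)+\sum_{i=1}^{j-1}d_i\right).
\]
\end{theorem}

The proof in~\cite{pvgh17} is built on the set $\Lambda$ of \emph{anomalies},
the items with $\dist(\Gamma(v),D(v))\ge1/6$. This is a relative threshold,
whereas our threshold $e(v)\ge d_j/6$ is absolute. The two proofs compare as
follows.
\begin{itemize}
\item The cost of an anomaly depends on its cluster, which calls for a weighted
count that is then split at $j$ (their Lemmas~19 and~20). With an absolute
threshold, Markov's inequality is enough.
\item They analyse the first stage by chains of triangle inequalities through
the true clusters, taking as known that $\dist$ is a metric (Lemmas~5, 6, 8
and~10). We use one count, in which the cases of equal and of different clusters
mirror each other.
\item They label the rounds of the second stage, and follow the items that each
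matched cluster misses (Lemmas~11--13, 15, 16 and~18). We add up the sizes of
the matched clusters and subtract the bad items.
\end{itemize}

The choice of threshold also affects the bound obtained. Lemmas~18 and~20
of~\cite{pvgh17} give $\ER(\CC,\DD)\le2|\Lambda|$ and
$|\Lambda|\le6\HA(\PP,\DD)/d_j+\sum_{i<j}d_i$. Combining them yields
$2\sum_{i<j}d_i$ where the theorem has $\sum_{i<j}d_i$. Our count of bad items
has no term for the small clusters, so we get the theorem as stated.

Theorem~2 of~\cite{pvgh17} is a lower bound of the same form with smaller
constants. For Algorithm~\ref{alg} itself, we can determine the leading constant
exactly. This takes an additional averaging argument, which plays no part in the
proof of Theorem~\ref{t:main}.

\begin{theorem}\label{t:sharp}
Theorem~\ref{t:main} remains true with $5$ in place of $12$. It is false with
any constant smaller than $5$.
\end{theorem}

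\subsection{Learning to Cluster}

Suppose that a learner, trained on a random sample of pairs labelled according
to $\DD$, outputs a graph $(V,\PP)$ with $\E\HA(\PP,\DD)\le h$. Run
Algorithm~\ref{alg} on that graph. Taking expectations in Theorem~\ref{t:main}
for each fixed $j$ gives
\[
\E\ER(\CC,\DD)\le\min_{j=1,\dots,k}
\left(\frac{12h}{d_j}+\sum_{i=1}^{j-1}d_i\right),
\]
and Theorem~\ref{t:sharp} replaces $12$ by $5$. The side-information bound
of~\cite[Section~3.1]{pvgh17} is the case in which $h$ is the guarantee quoted
there for Matrix Winnow.

\section{Conclusions and Open Questions}\label{s:conc}

Once all errors are measured on the single scale $d_j$, the guarantee for \rgc\
follows from Markov's inequality, a comparison of two neighbourhoods, and a
comparison of sizes. Averaging over the good items then gives the optimal
leading constant for $a=2/3$. We have not determined the optimal constant for
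other values of $a$, or the smallest one that an efficient algorithm can
achieve.

\appendix

\section{Proofs}\label{a:proofs}

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

\begin{proof}
Fix $j$, put $d=d_j$, and let $B=\{v\in V:e(v)\ge d/6\}$. By~\eqref{e:ha},
$|B|\le6\HA(\PP,\DD)/d$. Call the nonempty sets $K_i=D_i\setminus B$ with
$i\ge j$ the \emph{cores}.

\medskip\noindent\emph{First stage.}
Let $v$ lie in a core and let $w\notin B$. Outside a set $E$ of at most
$e(v)+e(w)<d/3$ items, $\Gamma(v)$ agrees with $D(v)$ and $\Gamma(w)$ agrees
with $D(w)$. If $D(v)=D(w)$, then $\Gamma(v)\sd\Gamma(w)$ is contained in $E$,
while $\Gamma(v)\cap\Gamma(w)$ contains $D(v)\setminus E$, which has more than
$2d/3$ items. If $D(v)\ne D(w)$, the same holds with $\sd$ and $\cap$ exchanged.
Therefore
\begin{equation}\label{e:gap}
\dist(\Gamma(v),\Gamma(w))\
\begin{cases}
<1/3&\text{if }D(v)=D(w),\\
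>2/3&\text{if }D(v)\ne D(w).
\end{cases}
\end{equation}
On the other hand,
\begin{equation}\label{e:diam}
\dist(\Gamma(v),\Gamma(w))\le2/3
\quad\text{for any $v,w$ in the same output cluster.}
\end{equation}
Indeed, let $\alpha$ be its pivot and
$U=\Gamma(v)\cup\Gamma(w)\cup\Gamma(\alpha)$. Each of
$\Gamma(v)\sd\Gamma(\alpha)$ and $\Gamma(w)\sd\Gamma(\alpha)$ covers at most a
third of $U$, and the rest of $U$ lies in $\Gamma(v)\cap\Gamma(w)$.

By~\eqref{e:gap} and~\eqref{e:diam}, each core $K_i$ is a clique of $\QQ$, and
an output cluster that meets $K_i$ is contained in $K_i\cup B$.

\medskip\noindent\emph{Second stage.}
For each core $K_i$, let $F_i$ be the first output cluster that meets it. The
whole clique $K_i$ was still in $A$ when $F_i$ was chosen, so $|F_i|\ge|K_i|$.
Since $F_i\subseteq K_i\cup B$, the $F_i$ are distinct, hence disjoint. Summing
over the cores,
\[
\sum_i|D_i\cap F_i|\ \ge\ \sum_i|F_i|-|B|\ \ge\ \sum_i|K_i|-|B|
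\ \ge\ (d_j+\dots+d_k)-2|B|.
\]
By~\eqref{e:er},
$\ER(\CC,\DD)\le2|B|+\sum_{i<j}d_i\le12\HA(\PP,\DD)/d_j+\sum_{i<j}d_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}\label{a:sharp}

We shall raise the threshold from $d/6$ to $d/5$. The cores may then fail to be
cliques, and the next lemma makes up for this. Write $e(S)=\sum_{v\in S}e(v)$,
and call $v$ and $w$ \emph{far} if $\dist(\Gamma(v),\Gamma(w))>1/3$.

\begin{lemma}\label{l:avg}
Let $K$ be a nonempty subset of a cluster $D\in\DD$. Some item of $K$ is far
from at most $5e(K)/|D|$ items of $K$.
\end{lemma}

\begin{proof}
Since $2|X\cup Y|=|X|+|Y|+|X\sd Y|$, items $v,w$ are far exactly when
$|\Gamma(v)|+|\Gamma(w)|<5|\Gamma(v)\sd\Gamma(w)|$. Let $q$ be the minimum, over
$v\in K$, of the fraction of $K$ that is far from $v$. Draw $v$ and $w$
independently and uniformly from $K$, and put
\[
p_u=\Pr(u\in\Gamma(v)),\qquad
s=\sum_{u\in V}p_u=\E|\Gamma(v)|>0,\qquad
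r=\sum_{u\in D}p_u.
\]
Then $e(K)/|K|=|D|+s-2r$. By the symmetry between $v$ and $w$,
\[
2qs\le\E\Bigl[\bigl(|\Gamma(v)|+|\Gamma(w)|\bigr)
\mathbf{1}\{v,w\text{ far}\}\Bigr]
\le5\,\E|\Gamma(v)\sd\Gamma(w)|=10\Bigl(s-\sum_{u\in V}p_u^2\Bigr).
\]
The Cauchy--Schwarz inequality and $(r-s)^2\ge0$ give
$\sum_up_u^2\ge r^2/|D|\ge s(2r-s)/|D|$. Hence $q\le5(|D|+s-2r)/|D|$, that is,
$q|K|\le5e(K)/|D|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\emph{Upper bound.}
Fix $j$, and put $d=d_j$, $L=D_j\cup\dots\cup D_k$ and
$B=\{v\in V:e(v)\ge d/5\}$. Define the cores $K_i$ and the clusters $F_i$ from
this $B$ as in Appendix~\ref{a:main}. All of $K_i$ was in $A$ when $F_i$ was
chosen, so Lemma~\ref{l:avg} gives
\begin{equation}\label{e:size}
|F_i|\ge|K_i|-5e(K_i)/d.
\end{equation}

Let $w\in F_i\setminus D_i$. We claim that $e(w)>d/5$, and that $e(w)>2d/5$ if
$w\in L$. Choose $v\in F_i\cap K_i$, and put $I=\Gamma(v)\cap\Gamma(w)$,
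$x=|D_i\setminus\Gamma(v)|$ and $y=|\Gamma(v)\setminus D_i|$. Then
$x+y=e(v)<d/5$, and $|I|\le|\Gamma(w)\cap D_i|+y\le e(w)+y$.
By~\eqref{e:diam},
\[
d_i-x+y=|\Gamma(v)|\le3|I|\le3e(w)+3y.
\]
Thus $3e(w)\ge d-2e(v)>3d/5$, which is the first claim. Now suppose that
$w\in L$, and let $E=(\Gamma(v)\sd D(v))\cup(\Gamma(w)\sd D(w))$. Then
$I\subseteq E$ and $(D(v)\cup D(w))\setminus E\subseteq\Gamma(v)\sd\Gamma(w)$.
By~\eqref{e:diam} again,
\[
2d-|E|\le|\Gamma(v)\sd\Gamma(w)|\le2|I|\le2|E|.
\]
Thus $e(w)\ge|E|-e(v)>2d/3-d/5>2d/5$, which is the second claim.

The first claim gives $F_i\subseteq D_i\cup B$, so the $F_i$ are distinct and
$X=\bigcup_i(F_i\setminus D_i)$ is contained in $B$. By the second claim, every
$w\in B$ satisfies $\mathbf{1}\{w\in L\}+\mathbf{1}\{w\in X\}\le5e(w)/d$. Hence
$|L\cap B|+|X|\le5e(B)/d$. Together with~\eqref{e:size}, this yields
\[
\sum_i|D_i\cap F_i|=\sum_i|F_i|-|X|
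\ge|L|-|L\cap B|-\frac{5e(L\setminus B)}{d}-|X|
\ge|L|-\frac{5e(V)}{d}.
\]
The bound now follows from~\eqref{e:ha} and~\eqref{e:er}.

\medskip\noindent\emph{Lower bound.}
For $m\ge2$, take $V=\{1,\dots,6\}\times\{1,\dots,m\}$ and $\DD=\{V\}$. Let
$(v,w)\in\PP$ when $v$ and $w$ are equal or differ in both coordinates. Every
$\Gamma(v)$ has $5m-4$ items, so $\HA(\PP,\DD)/d_1=m+4$.

Let $v$ and $w$ differ in the first coordinate. Then $|\Gamma(v)\cap\Gamma(w)|$
is $4m-4$ if their second coordinates agree, and $4m-6$ otherwise. So
$|\Gamma(v)\sd\Gamma(w)|\ge2m>\frac12|\Gamma(v)\cap\Gamma(w)|$, and $v,w$ are
far. It follows that the first coordinate is constant on each output cluster.
Each output cluster thus has at most $m$ items, and $\ER(\CC,\DD)\ge5m$. Since
$5m/(m+4)\to5$ as $m\to\infty$, no constant below $5$ is valid.
\end{proof}

\end{document}
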